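# Capacity Analysis for Peak-Limited Gaussian Fading Channels at Low SNR: Every Symmetric Measure Near the Uniform Law on the Sphere Is Optimal for Some Fading Law

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian channels with side information at the receiver, analyticity of the Kuhn-Tucker function is the standard tool for showing that a capacity-achieving measure has a small support. For bounded inputs, it gives a finite support in one real dimension. In higher dimensions it gives a support with no interior point, and one may ask whether more is true.

We show that in general the support need have no regularity. We consider a real or complex channel with $n\ge2$ transmit antennas, one receive antenna, Gaussian noise, and a maximum energy constraint. The fading vector has a fixed length and a random direction known at the receiver. Fix a signal-to-noise ratio (SNR) below a positive threshold, which is 0 dB for two real antennas. We prove that every symmetric (in the complex case, circularly symmetric) probability measure on the sphere that lies in a certain weak* neighborhood of the uniform law is the unique capacity-achieving measure for some smooth positive density of the fading direction. Thus, the optimal input can be singular continuous, and in the real case its support can be a Cantor set. This happens for fading densities arbitrarily close to uniform in $C^\infty$.

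# 1 Introduction

We study which probability measures can achieve the capacity of a Gaussian channel with a bounded input and side information at the receiver. For scalar or rotationally invariant channels, the answer is restrictive. The optimal input of the scalar Gaussian channel has finitely many mass points [3], and the growth of their number with the amplitude has recently been determined [6], [7]. For the identity channel with inputs in a ball, the support consists of finitely many concentric spheres [4], [5]. Under regularity conditions, the support is also finite for scalar fading with a bounded gain known at the receiver [8].

Without rotational invariance, less is known in higher dimensions. Fozunbal, McLaughlin, and Schafer [1] developed a general framework for channels with side information. Their structural result [1, Prop. 4.3] states that when the Kuhn-Tucker function is analytic, the support either has no interior point or fills the region of analyticity. They applied it to multiple antenna channels in [2]. Later work on vector Gaussian channels showed that the support is sparse [9], is nowhere dense and of measure zero [10], and lies in a countable union of submanifolds of lower dimension [11]. These results confine the support to the zero set of an analytic function. They do not say what the measure can look like inside that set.

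In this paper, we show that it can be essentially arbitrary there. We consider the channel $Y=a\Theta^*X+Z$ with $|X|\le1$ and $n\ge2$ transmit antennas, where the unit vector $\Theta$ is known at the receiver and has a positive density. For $a\le1$, the capacity-achieving measure is unique, symmetric, and carried by the unit sphere. Our main result, Theorem 4.1, is a local converse. For each $a\le a_0$, *every* symmetric measure on the sphere that is weak* close to the uniform law achieves capacity for some smooth density of $\Theta$. The threshold $a_0$ is positive in every dimension, and one may take $a_0=1$ for two real antennas.

Weak* closeness places no restriction on fine structure. Hence, under these assumptions, every sufficiently dense closed symmetric subset of the sphere is the support of an optimal input. For two real antennas, we also show that the number of mass points has no bound at a fixed SNR, and that the optimal input is at best logarithmically stable under smooth changes of the fading law.

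Unusual optimal inputs are known to arise in other ways. One can tailor the cost function to a given input [12]. A block-fading channel can have many optimal inputs [13]. Uniform noise under a power constraint has an absolutely continuous optimal input [14]. Here, the noise, the constraint, and the gain are all fixed, and the optimal input is unique. We know of no earlier example with Gaussian noise, bounded fading known at the receiver, and inputs in a ball whose unique optimal input has a Cantor support.

Given a measure, we need a fading density that makes the Kuhn-Tucker function exactly constant on the sphere. This is a linear integral equation of the first kind. Its eigenvalues at the uniform law decay faster than exponentially, so closeness of the kernels does not imply solvability. We show that the high harmonics of the kernel are governed by one pair of complex zeros of the output density. After compensating for the motion of these zeros, the equation can be solved by a Neumann series. Reading coefficients from the nearest singularity is the idea of Darboux's method, and the last step resembles the Paley-Wiener perturbation of a basis. The use of a maximum principle at low SNR is standard, see e.g., [15].

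The paper is organized as follows. Section 2 describes the channel. Section 3 studies the zeros of the output density and the harmonic coefficients of the divergence. Section 4 proves the main theorem and its consequences, and Section 5 concludes. Appendix A collects the classical facts that we use.

# 2 Setup

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $d\in\{1,2\}$ be its real dimension, and let $n\ge2$ and $N=dn$. Let $\mathbb S$ be the unit sphere of $\mathbb F^n\cong\mathbb R^N$, with uniform probability measure $\sigma$. The channel is

$$Y=a\,\Theta^*X+Z,\qquad |X|\le1,\qquad 0<a\le1. \tag{1}$$

Here $Z\in\mathbb F$ has independent standard normal real coordinates, $\Theta$ has a positive continuous density $r$ with respect to $\sigma$, and $X,\Theta,Z$ are independent. The receiver observes $(Y,\Theta)$. In the notation of [1], the side information is $\Theta$, and the constraint is given by $g(x)=\max(1,|x|^2)$ and $\Gamma=1$. Logarithms are natural.

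Let $W_\theta(\cdot|x)$ be the law of $Y$ given $X=x$ and $\Theta=\theta$. For an input measure $P$, the density of $PW_\theta$ with respect to the law of $Z$ is

$$q_\theta(y)=\int\exp\Big(a\operatorname{Re}(\bar y\,\theta^*x)-\tfrac{a^2}2|\theta^*x|^2\Big)dP(x),\qquad |\log q_\theta(y)|\le|y|+\tfrac12. \tag{2}$$

Hence $D(W_\theta(\cdot|x)\|PW_\theta)=\Psi_\theta(a\theta^*x)$, where

$$\Psi_\theta(u)=\tfrac12|u|^2-\mathbb E\log q_\theta(u+Z),\qquad u\in\mathbb F.$$

The *Kuhn-Tucker function* and the mutual information are

$$\rho_P(x)=\int\Psi_\theta(a\theta^*x)\,r(\theta)\,d\sigma(\theta),\qquad I(P)=\int\rho_P\,dP.$$

By (2), $\rho_P$ extends to an entire function of the real coordinates of $x$. If $P_j\to P$ weakly*, the corresponding functions $q_\theta(y)$ converge locally uniformly in $(\theta,y)$. By (2), the functions $\Psi_\theta(u)$ then converge uniformly over $\theta\in\mathbb S$ and $|u|\le1$.

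A set, function, or measure is called *symmetric* if it is invariant under multiplication by the scalars of modulus one in $\mathbb F$. Let $\mathscr P_s$ be the set of symmetric probability measures on $\mathbb S$, with the weak* topology. For $P\in\mathscr P_s$, we have $q_\theta(y)=\Lambda_\theta(|y|)$, where

$$\Lambda_\theta(\zeta)=\int\exp\Big(a\zeta\operatorname{Re}\theta^*x-\tfrac{a^2}2|\theta^*x|^2\Big)dP(x)$$

is an even entire function of $\zeta\in\mathbb C$. Consequently, $\Psi_\theta(a\theta^*x)=F_\theta(|\theta^*x|)$ with

$$F_\theta(t)=\tfrac{a^2}2t^2-\mathbb E\log\Lambda_\theta(|at+Z|),\qquad t\in\mathbb R. \tag{3}$$

A superscript $0$ marks quantities computed for $P=\sigma$, which do not depend on $\theta$. The notation $P\to\sigma$ always refers to $\mathscr P_s$. Positive constants $c,C$ may change from line to line. They may depend on $\mathbb F,n,a$, but not on $P$, $\theta$, or the harmonic degrees $m,l$.

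# 3 An analytical treatment

In this section, we use two notions from Appendix A. The first is the eigenvalue $c_m[F]$ of a kernel $F(|\theta^*x|)$ on the space $\mathcal H_m$ of symmetric spherical harmonics of even degree $m$. The second is a Banach algebra $\mathcal A$ of functions on $\mathbb S$ that are exponentially well approximated by polynomials. Our goal is to describe

$$\lambda_m(\theta)=c_m[F_\theta],\qquad m=2,4,\dots,$$

uniformly in $m$, for $P$ near $\sigma$.

## 3.1 Convexity

**Lemma 3.1.** *For every input measure $P$, the functions $\Psi_\theta$ and $\rho_P$ are strictly convex.*

*Proof.* Let $v\in\mathbb F$ have modulus one, and put $T=\operatorname{Re}(\bar v\,\theta^*X)\in[-1,1]$. Let $V(y)\le1$ be the variance of $T$ given $Y=y$ and $\Theta=\theta$. The second derivative of $\Psi_\theta$ in the direction $v$ is $1-a^2\mathbb EV(u+Z)$.

If $V\equiv1$, the conditional mean of $T$ vanishes identically. This is impossible, since its derivative in the direction $v$ is $aV$. As $V$ is continuous, $\mathbb EV(u+Z)<1$, so $\Psi_\theta$ is strictly convex. The claim for $\rho_P$ follows because, for each $x\ne0$, we have $\theta^*x\neq0$ for almost every $\theta$. □

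## 3.2 Zeros of the output density

We begin with the uniform input.

**Lemma 3.2.** *There is $a_0\in(0,1]$, depending only on $\mathbb F$ and $n$, such that for $0<a\le a_0$,*

$$\Lambda^0(\zeta)=\Lambda^0(0)\prod_{j\ge1}\Big(1+\frac{\zeta^2}{z_j^2}\Big),\qquad 0<z_1<z_2<\cdots,\qquad\sum_jz_j^{-2}<\infty. \tag{4}$$

*For $\mathbb F=\mathbb R$ and $n=2$, one may take $a_0=1$.*

*Proof.* Put $\alpha=(N-3)/2\ge-1/2$. Conditioning on $t=\operatorname{Re}\theta^*x$ shows that $\Lambda^0(ik/a)$ is a positive multiple of

$$U_a(k)=\int_{-1}^1e^{ikt}(1-t^2)^\alpha\chi_a(t)\,dt.$$

In the real case, $\chi_a(t)=e^{-a^2t^2/2}$. In the complex case, there is an additional factor $\mathbb E\,e^{-a^2(1-t^2)T^2/2}$, where $T$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. In both cases $\chi_a$ is even and entire, and $\chi_a\to1$ locally uniformly as $a\to0$. Since $U_a$ is even and of exponential type, Hadamard's theorem gives (4) once we show that $U_a$ has infinitely many zeros, all real and simple.

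For $\mathbb F=\mathbb R$, $n=2$, and $a\le1$, the weight $e^{-a^2t^2/2}(1-t^2)^{-1/2}$ is strictly increasing on $(0,1)$. Thus, Pólya's theorem (Appendix A.3) applies.

In general, $U_0(k)$ is a multiple of $k^{1-N/2}J_{N/2-1}(k)$. Its zeros are real, simple, and uniformly separated. Take disjoint closed discs of a fixed small radius centered at these zeros. The Hankel asymptotics of the Bessel function give

$$|U_0(k)|\ge c(1+|k|)^{-\alpha-1}e^{|\operatorname{Im}k|}$$

outside the interiors of the discs.

For $\operatorname{Re}k>0$, put $w=i\bar k/|k|$, and deform $[-1,1]$ into the polygon $-1\to-1+w\to1+w\to1$ in the upper half-plane. At a point $t=t_0+sw$, with $t_0\in[-1,1]$ and $s\in[0,1]$, we have $|e^{ikt}|\le e^{|\operatorname{Im}k|-s|k|}$. On the two sides, $|1-t^2|^\alpha\le Cs^\alpha$. On the top, $s=1$ and the integral of $|1-t^2|^\alpha$ is bounded. Therefore,

$$|U_a(k)-U_0(k)|\le C\sup_{|t|\le2}|\chi_a(t)-1|\;(1+|k|)^{-\alpha-1}e^{|\operatorname{Im}k|}.$$

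This extends to all $k$ by evenness and continuity, and the constants in both bounds are independent of $a$. For small $a$, it follows that $U_a$ has no zero outside the discs. By Rouché's theorem, it has exactly one in each disc. That zero is real, because nonreal zeros occur in conjugate pairs. □

From now on, fix $a\le a_0$. Also fix $\beta\in(0,1]$ such that $b=z_1+\beta$ is less than $z_2$. We next follow the zeros $\pm iz_1$ as the input changes.

**Lemma 3.3.** *For $P$ near $\sigma$, there is a real symmetric function $\delta\in\mathcal A$, with $\|\delta\|_{\mathcal A}\to0$ as $P\to\sigma$, such that*

$$\Lambda_\theta(\zeta)=\Big(1+\frac{\zeta^2}{z(\theta)^2}\Big)e^{L_\theta(\zeta)},\qquad z(\theta)=z_1+\delta(\theta), \tag{5}$$

*on the strip $|\operatorname{Im}\zeta|\le b$. On this strip, $L_\theta$ is even and holomorphic, is real on the real axis, and satisfies $|L_\theta(\zeta)|\le C(1+|\zeta|)$.*

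*Proof.* Write $T=\operatorname{Re}\theta^*x$.

*Construction of $\delta$:* By symmetry of $P$, we have $\Lambda_\theta(i(z_1+w))=\sum_j\varphi_j(\theta)w^j$, where

$$\varphi_j(\theta)=\frac1{j!}\int(aT)^j\cos\big(az_1T+\tfrac{j\pi}2\big)e^{-a^2|\theta^*x|^2/2}\,dP(x).$$

As a function of $\theta$, the integrand is an element of $\mathcal A$ of norm at most $Ce^j$, and it depends continuously on $x$. Hence $\|\varphi_j\|_{\mathcal A}\le Ce^j/j!$, and $\varphi_j\to\varphi_j^0$ in $\mathcal A$ as $P\to\sigma$. By (4), $\varphi_0^0=0$ and $\varphi_1^0$ is a nonzero constant.

It follows that, for $P$ near $\sigma$, the map

$$\delta\longmapsto\delta-\frac1{\varphi_1^0}\sum_j\varphi_j\delta^j$$

has Lipschitz constant at most $1/2$ on a fixed small ball about $0$ in $\mathcal A$. Its value at $0$ tends to $0$. Iteration from $0$ therefore converges to a fixed point $\delta$, whose norm tends to $0$. This fixed point satisfies $\Lambda_\theta(\pm iz(\theta))=0$. It inherits every rotational invariance common to the $\varphi_j$, so it is symmetric.

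*The ends of the strip:* Choose $h\in(0,1/4]$ with $2abh\le1$. For $P$ near $\sigma$, we have $P(T>1-h)\ge c$ for all $\theta$. Let $\zeta=\xi+iv$ with $\xi\ge0$ and $|v|\le b$. Since $\cos(av(T-1))\ge1/2$ when $T\ge1-2h$,

$$\operatorname{Re}\big(e^{-iav}\Lambda_\theta(\zeta)\big)\ge c\,e^{a\xi(1-h)}-e^{a\xi(1-2h)}.$$

The right side is at least $1$ for $\xi\ge\xi_0$, where $\xi_0\ge b$ is a constant. Also, $|\Lambda_\theta(\zeta)|\le e^{a\xi}$ and $\operatorname{Re}(1+\zeta^2/z(\theta)^2)\ge1$ there. Thus, both functions have logarithms of size at most $C(1+|\zeta|)$ on this half-strip, real on the real axis. Evenness handles $\xi\le-\xi_0$.

*The middle of the strip:* As $P\to\sigma$, the entire functions $\Lambda_\theta(\zeta)/(1+\zeta^2/z(\theta)^2)$ converge to $\Lambda^0(\zeta)/(1+\zeta^2/z_1^2)$ uniformly on a large circle, and uniformly in $\theta$. By the maximum principle, they converge uniformly on the rectangle $|\xi|\le\xi_0$, $|v|\le b$. The limit has no zero there, because $b<z_2$. Hence, for $P$ near $\sigma$, the quotients have no zero on the rectangle and their logarithms are uniformly bounded.

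The quotient therefore has no zero on the whole strip. It is even and positive on the real axis, so its logarithm $L_\theta$ has the stated properties. □

## 3.3 Harmonic coefficients

We estimate separately the contributions of the two factors in (5). For even $m\ge2$, let

$$k_m=\sqrt{m-1},\qquad s_m=A_m\,a^m\,k_m^{\,m-1+(d-1)/2}e^{-k_m^2/2},\qquad A_m=\frac{\Gamma(N/2)}{2^m\,\Gamma(m+N/2)}.$$

Stirling's formula gives $\Gamma(m+N/2)\le m^Ck_m^{2m}e^{-k_m^2}$. Hence,

$$\Big(\frac a{2k_m}\Big)^me^{k_m^2/2}\le m^Cs_m. \tag{6}$$

With the functions $B_m$ and $\kappa$ of Appendix A, define

$$G_m(z)=\int_0^\infty B_m(ak)\,e^{-k^2/2}\kappa(zk)\,\frac{dk}k,$$

which is holomorphic for $\operatorname{Re}z>0$.

**Lemma 3.4 (One pair of zeros).** *For every $z>0$, we have $G_m(z)>0$ and*

$$c_m\Big[t\mapsto-\mathbb E\log\big(1+|at+Z|^2/z^2\big)\Big]=(-1)^{m/2}G_m(z). \tag{7}$$

*Moreover, $G_m(z_1)\ge c\,s_me^{-k_mz_1}$, and $|G_m(z)|\le Cs_me^{-k_m\operatorname{Re}z}$ for complex $z$ with $|z-z_1|\le z_1/2$.*

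*Proof.* The function $y\mapsto\Omega(k|y|)$ of Appendix A.1 is an average of plane waves of frequency $k$. Thus, $\mathbb E\,\Omega(k|at+Z|)=e^{-k^2/2}\Omega(akt)$. Equation (7) now follows from (A.6), (A.1), and Fubini's theorem, since $c_m$ annihilates constants.

For $z>0$, let $M_m(z)=\int_0^\infty k^{m-1}e^{-k^2/2}\kappa(zk)\,dk$. Under the probability density proportional to $k^{m-1}e^{-k^2/2}$, the mean of $k^2$ is $m$. Weighting by the decreasing function $\kappa(zk)$ can only lower this mean. By (A.2),

$$G_m(z)\ge(1-a^2/4)A_ma^mM_m(z)>0.$$

For $|z-z_1|\le z_1/2$, (A.2) and (A.7) give $|G_m(z)|\le CA_ma^mM_m(\operatorname{Re}z)$.

The logarithm of $k^{m-1}e^{-k^2/2}$ is maximal at $k_m$. Its second derivative is at most $-1$ everywhere, and at least $-2$ for $k\ge k_m$. Thus, at $k=k_m+u$, the ratio of $k^{m-1}e^{-k^2/2}$ to its maximum is at most $e^{-u^2/2}$. For $0\le u\le1$, it is at least $e^{-1}$. Together with (A.7), this gives

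$$c\,s_me^{-k_mx}\le A_ma^mM_m(x)\le Cs_me^{-k_mx},\qquad z_1/2\le x\le3z_1/2,$$

which proves both bounds. □

**Lemma 3.5 (The remaining factor).** *For $P$ near $\sigma$, the function $E(t)=\mathbb EL_\theta(|at+Z|)$ satisfies $|c_m[E]|\le m^Cs_me^{-bk_m}$.*

*Proof.* Let $y_1\in\mathbb C$ and $y_2\in\mathbb R$, with $y_2$ omitted if $d=1$. If $\zeta^2=y_1^2+y_2^2$, then

$$2(\operatorname{Im}\zeta)^2=|\zeta^2|-\operatorname{Re}\zeta^2\le2(\operatorname{Im}y_1)^2.$$

Since $L_\theta$ is even, $L_\theta(\sqrt{y_1^2+y_2^2})$ is therefore holomorphic in $y_1$ for $|\operatorname{Im}y_1|\le b$. It is bounded there by $C(1+|y_1|+|y_2|)$.

The function $E(t)$ is the integral of this function against the Gaussian density centered at $(at,0)$, so it is entire in $t$. Move the $y_1$-contour to the height in $[-b,b]$ nearest to $a\operatorname{Im}t$. This gives

$$|E(t)|\le C(1+|t|)\exp\big(\tfrac12(a|\operatorname{Im}t|-b)_+^2\big).$$

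Consider the ellipse with foci $\pm1$ and minor semi-axis $k_m/a$. The sum of its semi-axes is at least $2k_m/a\ge2$, and $|E|\le Ck_me^{(k_m-b)^2/2}$ inside it. By Bernstein's theorem (Appendix A.3), $E$ differs on $[-1,1]$ from an even polynomial of degree less than $m$ by at most

$$Ck_m\Big(\frac a{2k_m}\Big)^me^{k_m^2/2-bk_m}.$$

Lemma A.1 and (6) complete the proof. □

Combining these estimates, we obtain the main result of this section.

**Proposition 3.1.** *For every even $m\ge2$, we have $\lambda_m^0\ne0$. For $P$ near $\sigma$,*

$$\frac{\lambda_m}{\lambda_m^0}=e^{-k_m\delta}(1+\alpha_m)+\varepsilon_m, \tag{8}$$

*where $\alpha_m\in\mathcal A$ and $\varepsilon_m$ is continuous. As $P\to\sigma$,*

$$\sup_m\|\alpha_m\|_{\mathcal A}\to0,\qquad\sum_me^{\beta k_m/2}\|\varepsilon_m\|_\infty\to0. \tag{9}$$

*Proof.* For $m\ge4$, equations (3), (4), and (7) give

$$\lambda_m^0=(-1)^{m/2}\sum_jG_m(z_j).$$

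Termwise evaluation is valid because $\sum_jz_j^{-2}<\infty$. All terms of the sum are positive, so $|\lambda_m^0|\ge G_m(z_1)$.

For $m=2$, apply (A.3) to $f(x)=|\theta^*x|^2-1/n\in\mathcal H_2$. It shows that $(1-1/n)\lambda_2^0$ is the covariance of $F^0(|\theta^*x|)$ and $|\theta^*x|^2$ under $\sigma$. By Lemma 3.1, the even function $F^0$ is strictly increasing on $[0,1]$, so this covariance is positive. Thus,

$$|\lambda_m^0|\ge c\,G_m(z_1)\qquad\text{for all even }m\ge2. \tag{10}$$

By (3), (5), and Lemmas 3.4 and 3.5,

$$\lambda_m(\theta)=(-1)^{m/2}G_m(z_1+\delta(\theta))+e_m(\theta),\qquad\|e_m\|_\infty\le m^Ce^{-\beta k_m}G_m(z_1). \tag{11}$$

The quadratic term of (3) contributes only when $m=2$, and it is included in $e_2$. For each fixed $m$, we have $e_m\to e_m^0$ uniformly as $P\to\sigma$, since $\lambda_m\to\lambda_m^0$ and $\delta\to0$ uniformly.

Put $g_m(w)=e^{k_mw}G_m(z_1+w)/G_m(z_1)$. Substitution in (11) shows that (8) holds with

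$$\alpha_m=\frac{(-1)^{m/2}G_m(z_1)}{\lambda_m^0}\big(g_m(\delta)-1\big),\qquad\varepsilon_m=\frac{e_m-e_m^0\,e^{-k_m\delta}}{\lambda_m^0}.$$

We have $g_m(0)=1$, and by Lemma 3.4, $|g_m|\le C$ on $|w|\le z_1/2$ uniformly in $m$. Cauchy's estimates give $\|g_m(\delta)-1\|_{\mathcal A}\le C\|\delta\|_{\mathcal A}$ when $\|\delta\|_{\mathcal A}\le z_1/4$. With (10), this proves the first limit in (9).

When $\|\delta\|_\infty\le\beta/4$, (10) and (11) bound the $m$th term of the sum in (9) by $m^Ce^{-\beta k_m/4}$. This bound is summable, and each term tends to zero. Dominated convergence proves the second limit. □

Since $k_m\to\infty$, the factor $e^{-k_m\delta}$ in (8) is not uniformly close to one unless $\delta=0$. In the next section, we compensate for it one degree at a time.

# 4 Capacity analysis

## 4.1 Existence and uniqueness

We first record the restrictions that hold for every fading density. The argument is standard.

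**Proposition 4.1.** *For $a\le1$ and every positive continuous density $r$, the channel (1) has a unique capacity-achieving measure, and this measure belongs to $\mathscr P_s$. If $P\in\mathscr P_s$ and $\rho_P$ is constant on $\mathbb S$, then $P$ is that measure.*

*Proof.* By Section 2, $\rho_P$ depends continuously on $P$ in the uniform norm on the ball. Hence $I$ is weak* continuous and attains its maximum. For any two inputs,

$$I(P')=\int\rho_P\,dP'-\int D(P'W_\theta\|PW_\theta)\,r(\theta)\,d\sigma(\theta). \tag{12}$$

Thus, $P$ is optimal if $\rho_P\le I(P)$ on the ball. Conversely, let $P$ be optimal, and let $P_t$ be its mixture with a point mass of weight $t$ at $x$. By (12),

$$I(P)\ge I(P_t)\ge(1-t)I(P)+t\rho_{P_t}(x).$$

So $\rho_{P_t}(x)\le I(P)$, and letting $t\downarrow0$ gives $\rho_P(x)\le I(P)$.

An optimal $P$ is therefore carried by the maximizers of $\rho_P$ on the ball. By Lemma 3.1, these lie on $\mathbb S$. If $P'$ is also optimal, (12) gives $P'W_\theta=PW_\theta$ for almost every $\theta$. Gaussian convolution is injective, so the characteristic functions of $P$ and $P'$ agree on almost every line through the origin. By continuity, $P=P'$. Multiplying the input by a scalar of modulus one preserves $I$, so uniqueness implies symmetry.

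Finally, if $P\in\mathscr P_s$ and $\rho_P$ is constant on $\mathbb S$, the constant is $I(P)$. Convexity then gives $\rho_P\le I(P)$ on the ball. □

## 4.2 Characterization

Near the uniform law, these are the only restrictions.

**Theorem 4.1.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, $n\ge2$, and $0<a\le a_0$, with $a_0$ as in Lemma 3.2. There is a weak\* neighborhood $\mathscr U$ of $\sigma$ in $\mathscr P_s$ with the following property. For every $P\in\mathscr U$, there is a strictly positive $C^\infty$ density $r_P$ for which $P$ is the unique capacity-achieving measure of the channel (1). For this density, $\rho_P$ is constant on $\mathbb S$. Moreover, $r_P\to1$ in $C^\infty(\mathbb S)$ as $P\to\sigma$.*

*Proof.* All degrees below are even. Let $\Pi_m$ be the orthogonal projection of $L^2(\sigma)$ onto $\mathcal H_m$, and put $w_m=\lambda_m/\lambda_m^0$. These functions depend on $P$ but not on $r$.

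*The equations:* For $f\in\mathcal H_m$, Fubini's theorem and (A.3) give

$$\int\rho_Pf\,d\sigma=\int r(\theta)\lambda_m(\theta)f(\theta)\,d\sigma(\theta).$$

The function $\rho_P$ is continuous and symmetric. Hence it is constant on $\mathbb S$ if

$$\Pi_m(w_mr)=0,\qquad m=2,4,\dots. \tag{13}$$

By Proposition 4.1, it suffices to find a positive smooth solution of (13) and normalize it.

*The form of the solution:* Put $k_0=0$ and $f_0=1$. We seek a solution

$$\tilde r=\sum_{l\ge0}e^{k_l\delta}f_l,\qquad f_l\in\mathcal H_l, \tag{14}$$

where $\mathbf f=(f_l)_{l\ge2}$ belongs to the Banach space with norm

$$\|\mathbf f\|=\sum_{l\ge2}e^{\beta k_l/2}\|f_l\|_2.$$

Let $\eta=\max(\|\delta\|_{\mathcal A},\sup_m\|\alpha_m\|_{\mathcal A})$, and take $P$ so close to $\sigma$ that $\eta\le\beta/4$. Then (14) converges absolutely in $L^2(\sigma)$. Define $T_{ml}:\mathcal H_l\to\mathcal H_m$ by

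$$T_{ml}f=\Pi_m\big[(w_me^{k_l\delta}-1)f\big].$$

By orthogonality of the spaces $\mathcal H_l$, the equations (13) for $\tilde r$ become

$$f_m+\sum_{l\ge2}T_{ml}f_l=-T_{m0}1,\qquad m\ge2. \tag{15}$$

*Solvability:* By (8),

$$w_me^{k_l\delta}-1=\big[e^{(k_l-k_m)\delta}(1+\alpha_m)-1\big]+\varepsilon_me^{k_l\delta}.$$

Since $|k_l-k_m|\le|l-m|$, the bracket has $\mathcal A$-norm at most $(1+\eta)e^{\eta|m-l|}-1$. We apply (A.4) to the bracket, and bound the last term by its supremum. This gives

$$\|T_{ml}\|\le e^{-|m-l|}\big[(1+\eta)e^{\eta|m-l|}-1\big]+e^{\eta k_l}\|\varepsilon_m\|_\infty.$$

Consequently, for every $l\ge0$,

$$\sum_{m\ge2}e^{\beta(k_m-k_l)/2}\|T_{ml}\|\le\gamma,$$

where

$$\gamma=\sum_{j\in\mathbb Z}e^{-(1-\beta/2)|j|}\big[(1+\eta)e^{\eta|j|}-1\big]+\sum_{m\ge2}e^{\beta k_m/2}\|\varepsilon_m\|_\infty.$$

As $P\to\sigma$, the first sum tends to zero by dominated convergence, since $\eta\to0$ and $\beta/2+\eta\le3/4$. The second tends to zero by (9). Once $\gamma\le1/2$, the Neumann series solves (15), and $\|\mathbf f\|\le2\gamma$. All the functions involved are real.

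*Smoothness and positivity:* By (A.5) and the product rule, for each $p\ge0$,

$$\|\tilde r-1\|_{C^p}\le C_p\sum_{l\ge2}l^{p+N}e^{\beta k_l/4}\|f_l\|_2\le C_p'\|\mathbf f\|\le2C'_p\gamma. \tag{16}$$

Thus $\tilde r$ is smooth, and it tends to $1$ in $C^\infty$ as $P\to\sigma$. Choose $\mathscr U$ so that all the preceding conditions hold and $\|\tilde r-1\|_\infty\le1/2$. Then $r_P=\tilde r/\int\tilde r\,d\sigma$ has the required properties. □

## 4.3 Supports and stability

The Wasserstein distance $\mathsf W_1$, taken with the Euclidean metric, metrizes $\mathscr P_s$. We may therefore fix $\epsilon\in(0,1)$ such that $\mathscr U$ contains every $P\in\mathscr P_s$ with $\mathsf W_1(P,\sigma)\le\epsilon$. We call a measure *realizable* if it is the unique capacity-achieving measure of (1) for some positive smooth density.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, the following hold.*

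*a. Every closed symmetric set $K\subseteq\mathbb S$ that comes within distance $\epsilon/2$ of each point of $\mathbb S$ is the support of a realizable measure.*

*b. There are finitely many $\mathbb F$-linear isometries $O_1,\dots,O_M$ such that $\frac1M\sum_jO_j\nu$ is realizable for every $\nu\in\mathscr P_s$.*

*Proof.* For part a, push $\sigma$ forward by a Borel nearest-point map to $K$, and symmetrize. The result is carried by $K$ and is within $\epsilon/2$ of $\sigma$. Mix in, with weight $\epsilon/4$, a symmetric measure whose support is exactly $K$. The mixture has support $K$ and is within $\epsilon$ of $\sigma$.

For part b, choose the $O_j$ so that their empirical law is within Wasserstein distance $\epsilon$ of Haar measure, for the operator norm. For each $x\in\mathbb S$, the empirical law of the points $O_jx$ is then within $\epsilon$ of $\sigma$. Averaging over $x$ with law $\nu$ proves the claim. □

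A finite average of rotated copies preserves the type of a measure and the dimension of its support. Thus, the optimal input can be singular continuous, and its support can have any Hausdorff dimension in $[d-1,N-1]$. In the real case, the support can be a Cantor set, or the input can consist of a countable dense set of mass points. By decreasing $\epsilon$, each of these behaviors is obtained with a fading density as close to uniform in $C^\infty$ as desired.

These examples show the limit of [1, Prop. 4.3]. Although $\rho_P$ is entire, the conclusion that the support has no interior point cannot be strengthened to say that it is a countable union of submanifolds. The dichotomy in that proposition also does not pass to the boundary sphere, since the support may contain a spherical cap and omit another. Finally, the Kuhn-Tucker equality holds on all of $\mathbb S$ in every example. Hence the equality set need not coincide with the support, contrary to the remark following [1, Thm. 4.3].

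For two real antennas, we also obtain a quantitative statement.

**Corollary 4.2.** *Let $\mathbb F=\mathbb R$, $n=2$, and $0<a\le1$. For all sufficiently large even $M$, every probability measure $P$ on the circle that is invariant under rotation by $2\pi/M$ is realizable, and for each $p\ge0$,*

$$\|r_P-1\|_{C^p}\le C_pe^{-c\sqrt M}.$$

*In particular, the uniform measure $P_M$ on $M$ equally spaced points is realizable. For each fixed $p$ and all sufficiently large even $M$, it satisfies*

$$\mathsf W_1(P_M,\sigma)\ge\frac{c}{\log^2\big(1/\|r_{P_M}-1\|_{C^p}\big)}. \tag{17}$$

*Proof.* Such a measure $P$ is symmetric, and $\mathsf W_1(P,\sigma)\le2\pi/M$. Hence $P\in\mathscr U$ for large $M$.

The functions $\delta$ and $w_m$ are invariant under the rotation, and $\Pi_m$ commutes with it. So every term of the Neumann series for (15) is invariant. This forces $f_l=0$ for $0<l<M$. The first inequality in (16) now gives

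$$\|\tilde r-1\|_{C^p}\le C_p\|\mathbf f\|\sup_{l\ge M}l^{p+2}e^{-\beta k_l/4}\le C_p'e^{-\beta\sqrt M/8}.$$

Normalization changes only the constant.

Finally, the mean distance from a uniform point of the circle to the support of $P_M$ is at least $1/M$. Thus $\mathsf W_1(P_M,\sigma)\ge1/M$, and (17) follows. □

The measure $\sigma$ is optimal for $r=1$. Therefore, (17) shows that the capacity-achieving measure is not a Hölder continuous function of the fading density, from any $C^p$ norm to $\mathsf W_1$. The corollary also shows that the number of mass points cannot be bounded in terms of the SNR and a $C^p$ bound on the fading density.

# 5 Conclusion

We determined which measures near the uniform law on the sphere can achieve the capacity of the channel (1), for $n\ge2$ and $a\le a_0$. They are exactly the symmetric measures on the sphere. Consequently, Gaussian noise, full side information, bounded fading, uniqueness, and an entire Kuhn-Tucker function together impose no regularity on the optimal input along the sphere.

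Our fading densities are built from the target measure, and we make no claim about a prescribed law such as Rayleigh fading. We have not estimated the size of $\mathscr U$. It remains open whether every symmetric measure on the sphere is realizable, and whether a similar result holds at high SNR or under a moment constraint alone.

# Appendix

# A Preliminaries

Standard facts on Bessel functions can be found in [17], and those on spherical harmonics in [18].

## A.1 Spherical harmonics

Let $\mathcal H_m$ be the space of real symmetric spherical harmonics of degree $m$ on $\mathbb S\subset\mathbb R^N$. The symmetric functions in $L^2(\sigma)$ form the orthogonal sum of $\mathcal H_0,\mathcal H_2,\mathcal H_4,\dots$. For a spherical harmonic $f$ of degree $m$, the plane wave formula states that

$$\int e^{ik\operatorname{Re}\theta^*x}f(x)\,d\sigma(x)=i^mB_m(k)f(\theta),\qquad B_m(k)=\Gamma(\tfrac N2)\Big(\frac2k\Big)^{N/2-1}J_{m+N/2-1}(k).$$

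Let $\Omega=\cos$ if $d=1$, and $\Omega=J_0$ if $d=2$. Averaging over the scalar multiples of $\theta$ on $\mathbb S$ gives

$$\int\Omega(k|\theta^*x|)f(x)\,d\sigma(x)=(-1)^{m/2}B_m(k)f(\theta),\qquad f\in\mathcal H_m. \tag{A.1}$$

By Poisson's integral, $B_m(k)=A_mk^m\,\mathbb E\cos(kT)$, where $T$ has density proportional to $(1-t^2)^{m+(N-3)/2}$ on $[-1,1]$. Since $\mathbb ET^2=1/(2m+N)$, for $k\ge0$ and $m\ge2$ we have

$$|B_m(k)|\le A_mk^m,\qquad B_m(k)\ge A_mk^m\Big(1-\frac{k^2}{4m}\Big). \tag{A.2}$$

We use the following form of the Funk-Hecke formula.

**Lemma A.1.** *For every even continuous $F$ on $[-1,1]$ and every even $m$, there is a number $c_m[F]$ such that*

$$\int F(|\theta^*x|)f(x)\,d\sigma(x)=c_m[F]\,f(\theta),\qquad f\in\mathcal H_m,\ \theta\in\mathbb S. \tag{A.3}$$

*It is linear in $F$, satisfies $|c_m[F]|\le\|F\|_\infty$, and vanishes when $F$ is a polynomial of degree less than $m$.*

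*Proof.* Comparing powers of $k$ in (A.1) proves (A.3) for every even monomial, with eigenvalue zero when its degree is less than $m$. Evaluating (A.3) at a maximizer of $|f|$ gives the bound. The general case follows by uniform approximation. □

## A.2 An algebra of analytic functions

Let $\mathcal A$ consist of the real functions $\varphi=\sum_{j\ge0}p_j$ on $\mathbb S$, where $p_j$ is a polynomial of degree at most $j$ in the real coordinates and $\sum_je^j\|p_j\|_\infty<\infty$. Let $\|\varphi\|_{\mathcal A}$ be the infimum of this sum over all representations.

This space is a quotient of a weighted $\ell^1$ sum by a closed subspace, so it is complete. Since degrees add under multiplication, it is a Banach algebra. We have $\|1\|_{\mathcal A}=1$ and $\|\varphi\|_\infty\le\|\varphi\|_{\mathcal A}$.

If $f\in\mathcal H_l$ and $j<|m-l|$, then $p_jf$ is orthogonal to $\mathcal H_m$, because a spherical harmonic is orthogonal to all polynomials of lower degree. Hence,

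$$\|\Pi_m(\varphi f)\|_2\le e^{-|m-l|}\|\varphi\|_{\mathcal A}\|f\|_2. \tag{A.4}$$

Bernstein's inequality for spherical polynomials gives $\|p_j\|_{C^p}\le C_p(1+j)^p\|p_j\|_\infty$. The addition formula gives $\|f\|_\infty\le Cl^N\|f\|_2$ for $f\in\mathcal H_l$ and $l\ge2$. Therefore,

$$\|\varphi\|_{C^p}\le C_p\|\varphi\|_{\mathcal A},\qquad\|f\|_{C^p}\le C_p\,l^{p+N}\|f\|_2. \tag{A.5}$$

## A.3 Classical results

Let $\kappa(w)=2e^{-w}$ if $d=1$, and $\kappa(w)=2wK_1(w)$ if $d=2$, where $K_1$ is the modified Bessel function. For $z>0$ and real $s$,

$$\log\Big(1+\frac{s^2}{z^2}\Big)=\int_0^\infty\big(1-\Omega(ks)\big)\kappa(zk)\frac{dk}k. \tag{A.6}$$

To verify this, differentiate in $s$ and use

$$\int_0^\infty e^{-zk}\sin(sk)\,dk=z\int_0^\infty kJ_1(sk)K_1(zk)\,dk=\frac s{s^2+z^2}.$$

The function $\kappa$ is holomorphic for $\operatorname{Re}w>0$, and is positive and decreasing on $(0,\infty)$. For $x>0$ and $\operatorname{Re}w>0$,

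$$c\le\frac{e^x\kappa(x)}{(1+x)^{(d-1)/2}}\le C,\qquad|\kappa(w)|\le\frac{|w|}{\operatorname{Re}w}\,\kappa(\operatorname{Re}w). \tag{A.7}$$

For $d=2$, these properties follow from $(xK_1)'=-xK_0$, the asymptotics of $K_1$ at $0$ and $\infty$, and the formula $K_1(w)=\int_0^\infty e^{-w\cosh u}\cosh u\,du$.

**Pólya's theorem** [16]. *If $f$ is positive, continuous, strictly increasing, and integrable on $(0,1)$, then $\int_0^1f(t)\cos(kt)\,dt$ has infinitely many zeros, and all of them are real and simple.*

**Bernstein's theorem** [19, Ch. 8]. *Suppose $E$ is holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ whose semi-axes have sum $\varrho>1$. Then its $j$th Chebyshev coefficient has modulus at most $2M\varrho^{-j}$.*

In particular, if $\varrho\ge2$, removing the Chebyshev terms of degree at least $m$ changes $E$ by at most $4M\varrho^{-m}$ on $[-1,1]$.
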